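# When Covariances Imply Normality: Sums of Bounded Monotone Outcomes, with Applications to Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the covariance matrices that guarantee a central limit theorem for sums of bounded outcomes that are increasing functions of independent shocks. This class includes the links of subgraph generated models (SUGMs), diffusion outcomes, and extremal equilibria of games with strategic complements. Let $\sigma$ be the standard deviation of the sum. All such arrays with covariances within a constant factor of a given matrix are asymptotically normal if and only if nonnegative factors spread over order $\sigma$ outcomes can account for only a vanishing share of that matrix. No geometry, sparsity or higher cross-moment condition is involved. In particular, normality holds whenever the largest set of pairwise correlated outcomes has size $o(\sigma)$. Two further theorems cover cases in which covariances are not enough. For monotone outcomes, one truncated covariance condition replaces the three affinity set conditions of Chandrasekhar and Jackson. For arbitrary functions of independent binary shocks, normality follows from Lindeberg-type bounds on how much each shock moves the outcomes and on how many shocks are pivotal for each outcome.

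## 1. Introduction

Network data often come from one village, one school or one market. The observations, such as links, triangles or adoption decisions, are dependent, and there may be no sense in which any two of them are far apart. A researcher who reports a confidence interval is then relying on a central limit theorem (CLT) that has to hold without any geometry.

Chandrasekhar and Jackson (2025) met this problem in their subgraph generated models. They proposed that bounds on total covariance should deliver normality, however the dependence is arranged. Their theorem is a step in that direction, but its hypotheses involve third and fourth cross-moments and conditional expectations. Checking them for links and triangles takes a case-by-case analysis and a cap on density.

Covariances cannot be enough in general. The products of pairs of independent random signs are bounded and uncorrelated, yet their sum has a centered chi-squared limit. SUGMs, however, have a property that this example lacks: forming one more subgraph never removes a link. Diffusion processes and games with strategic complements are monotone in the same way. For bounded outcomes with this property, we determine exactly when covariances imply normality.

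### 1.1. Alternative Central Limit Theorems

The closest precursors concern associated random variables, a class that contains ours. Newman (1980) proved a CLT for stationary associated fields on $\mathbb Z^d$ with summable covariances, and Cox and Grimmett (1984) relaxed stationarity. Bulinski (2011) gave a necessary and sufficient condition, in terms of uniform integrability, for stationary fields whose partial covariance sums vary slowly. Goldstein and Wiroonsri (2018) obtained explicit bounds by Stein's method. These results work by splitting the variables into small blocks with negligible total covariance between blocks. In a network with good expansion, no such blocks need exist.

A second approach uses dependency graphs (Janson, 1988; Baldi and Rinott, 1989). For bounded variables, the conditions in those papers force the maximum degree of the graph to be $o(\sigma)$. Kojevnikov, Marmer and Song (2021) allow dependence that decays with network distance, and restrict the growth of neighborhoods. The affinity sets of Chandrasekhar and Jackson (2025), developed further by Chandrasekhar, Jackson, McCormick and Thiyageswaran (2023), dispense with distance at the price of higher cross-moments.

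A third approach treats a statistic as a function of independent inputs. It either controls how pairs of inputs interact (Chatterjee, 2008; Last, Peccati and Schulte, 2016) or requires a form of local stabilization (Penrose and Yukich, 2001; Leung and Moon, 2019).

### 1.2. Our Approach

Our main result, Theorem 1 in Section 3, says that for bounded monotone outcomes there is only one obstruction. It is a common shock, possibly a rare one, that moves order $\sigma$ outcomes together. If the covariance matrix leaves no room for such shocks, the sum is asymptotically normal. If it does leave room, an array with almost the same covariances is not asymptotically normal. One consequence is that the relevant feature of a dependency graph is its largest clique rather than its maximum degree.

Section 4 treats cases in which the covariance matrix is inconclusive. Theorem 2 is a Lindeberg theorem for affinity sets of monotone outcomes. Theorem 3 drops monotonicity and uses only the effects of changing one binary shock at a time. Section 5 gives applications, and the proofs are in the appendices.

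All three theorems come from one argument. The hard step in a CLT for dependent data is to show that a conditional variance is nearly constant, and this is where fourth moments or second differences usually enter. We show instead that the conditional variance is, up to an error that is small on average, a Lipschitz function of the outcomes with a small constant. That is enough to make it concentrate. The argument uses the extension formula of McShane (1934), the envelope of Snell (1952) and the martingale CLT. To our knowledge, the Lipschitz inequality and the three theorems are new.

## 2. Outcomes Driven by Independent Shocks

### 2.1. Arrays

For each $n$ there are finitely many square-integrable outcomes $X_\alpha$, $\alpha\in\{1,\dots,N\}$. They are functions of finitely many independent real-valued shocks. Everything may depend on $n$, and limits are taken as $n\to\infty$. Let
$$Z_\alpha=X_\alpha-\mathrm EX_\alpha,\qquad S=\sum_\alpha X_\alpha,\qquad C_{\alpha\eta}=\mathrm{cov}(X_\alpha,X_\eta),\qquad \sigma^2=\sum_{\alpha,\eta}C_{\alpha\eta}>0 .$$
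The array *satisfies the CLT* if $(S-\mathrm ES)/\sigma\rightsquigarrow\mathcal N(0,1)$.

The array is *monotone* if every outcome is a nondecreasing function of the shocks. Two nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960), so in this case $C\ge0$. Inequalities between matrices are entrywise throughout.

### 2.2. Leading Examples

In a SUGM, each potential subgraph forms independently with its own probability, and the network $g$ is the union of those that form. The shocks are the indicators of formation. Links, subgraph counts and component sizes are all nondecreasing in them.

In a game with strategic complements, suppose that each agent's marginal payoff is nondecreasing in an independent private shock. The greatest and least equilibria are then nondecreasing in the shocks (Milgrom and Roberts, 1990). This holds on any network and for interactions of any strength.

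## 3. When Covariances Are Enough

### 3.1. The Challenge of Common Shocks

Suppose that an independent shock of variance one raises each outcome $\alpha$ by $f_\alpha\geq 0$. It adds $ff'$ to the covariance matrix and $|f|^2$ to the variance of the sum, where $|f|=\sum_\alpha f_\alpha$. Call a nonzero vector $f\ge0$ a *factor*, and define its *width* as $|f|/\max_\alpha f_\alpha$. A factor that loads equally on $k$ outcomes has width $k$.

Covariances do not distinguish a frequent small shock from a rare large one. If outcomes lie in $[0,1]$, the largest jump in the sum that a factor can produce equals its width. So the factors to worry about are those with width of order $\sigma$. The largest share of the variance that factors of width at least $k$ could explain is
$$\rho(C,k)=\frac1{\sigma^2}\sup\Big\{\sum_j|f_j|^2:\ \text{each } f_j \text{ has width at least }k,\ \ \sum_j f_jf_j'\le C\Big\}.$$
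The supremum is over finite, possibly empty, families of factors. The quantity $\rho(C,k)$ lies in $[0,1]$, is nonincreasing in $k$, and depends only on $C$.

### 3.2. A Necessary and Sufficient Condition

**Theorem 1.** *Let $C=C^n$ be the covariance matrices of a sequence of monotone arrays with values in $[0,1]$. The following are equivalent.*

*(i) $\rho(C,\varepsilon\sigma)\to0$ for every $\varepsilon>0$.*

*(ii) For every constant $K\geq1$, every uniformly bounded sequence of monotone arrays with covariance matrices between $C/K$ and $KC$ satisfies the CLT.*

*Moreover, if (i) fails, then for every $\theta>0$ there is a sequence of monotone arrays, with values in $[0,2]$ and covariance matrices between $C$ and $(1+\theta)C$, that does not satisfy the CLT.*

For independent outcomes every admissible factor has width one, so (i) reduces to the classical condition $\sigma\to\infty$.

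Necessity follows by adding rare jumps along the wide factors. Sufficiency is the substantive direction, because wide jumps are not the only apparent threat to normality. Early shocks might change the *volatility* produced by later ones, which would make the limit a mixture of normals. With monotone outcomes, a shock cannot change the outcomes without also moving their sum. We show that under (i), changing the remaining variance by order $\sigma^2$ would require moving the sum by far more than $\sigma$, which is too unlikely to matter.

### 3.3. Cliques and Affinity Sets

Following Chandrasekhar and Jackson (2025), an *affinity set* $\mathcal A(\alpha)$ is a set of indices that contains $\alpha$. It is meant to collect the outcomes with which $X_\alpha$ is substantially correlated. Say that the affinity sets *capture the covariance* if
$$\sum_\alpha\sum_{\eta\notin\mathcal A(\alpha)}C_{\alpha\eta}=o(\sigma^2).$$

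**Corollary 1.** *A sequence of monotone arrays with values in $[0,1]$ satisfies the CLT under either of the following conditions.*

*(a) The largest set of pairwise positively correlated outcomes has $o(\sigma)$ members.*

*(b) Some affinity sets capture the covariance, and there is $c>0$ with the following property. For every $\varepsilon>0$ and all large $n$, every set $B$ of at least $\varepsilon\sigma$ outcomes contains at least $c|B|^2$ ordered pairs $(\alpha,\eta)$ with $\eta\notin\mathcal A(\alpha)$.*

Condition (a) is sharp. If order $\sigma$ outcomes are pairwise correlated, then adding one fair coin to all of them creates no new correlated pairs. By Cramér's theorem (see Appendix B), it destroys normality.

Condition (b) holds if affinity sets of size $o(\sigma)$ capture the covariance. That special case is within reach of the method of Bolthausen (1982), combined with covariance inequalities for associated variables. But the corollary also allows each outcome to be correlated with a constant fraction of all the others.

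For instance, give each buyer–seller pair in a market an independent shock. Let each agent's outcome be any nondecreasing $[0,1]$-valued function of the shocks involving that agent. The dependency graph is complete bipartite, so its maximum degree is of order $N$. Its cliques have two members, so the CLT holds as soon as $\sigma\to\infty$.

## 4. When Covariances Are Not Enough

Condition (i) can fail in a model that is nonetheless normal. Take the links and triangles SUGM with $\beta_L\asymp n^{-h}$, $\beta_T\asymp n^{-h-1}$ and $0<h<2$, and let the outcomes be the link indicators. Two links that share a node have covariance $c_n\asymp\beta_T$, and $\sigma^2\asymp n^3\beta_T$.

For each node, take the factor equal to $\sqrt{c_n/2}$ on the links at that node. These factors have width $n-1\gg\sigma$, their outer products sum to at most $C$, and they explain a constant share of the variance. Link covariances therefore cannot tell many triangles from a few rare hubs. By Theorem 1, a proof of normality for this model must use more than monotonicity, boundedness and the order of magnitude of the link covariances. We now show that a little more suffices.

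### 4.1. Monotone Outcomes

Let $Z_{\mathcal A(\alpha)}=\sum_{\eta\in\mathcal A(\alpha)}Z_\eta$, and let $[x]_\lambda=\max\{-\lambda,\min\{x,\lambda\}\}$.

**Theorem 2.** *Consider a sequence of monotone arrays, not necessarily bounded. Suppose that there are affinity sets such that, for every $\varepsilon>0$,*
$$\frac1{\sigma^2}\sum_\alpha\mathrm{cov}\big(X_\alpha,\,[Z_{\mathcal A(\alpha)}]_{\varepsilon\sigma}\big)\longrightarrow1. \tag{4.1}$$
*Then the CLT holds.*

For independent outcomes and $\mathcal A(\alpha)=\{\alpha\}$, (4.1) is Lindeberg's condition.

Theorem 4 of Chandrasekhar and Jackson (2025) has three conditions. The third implies that the affinity sets capture the covariance. The first then says that $\sum_\alpha\mathrm E[|Z_\alpha|Z_{\mathcal A(\alpha)}^2]=o(\sigma^3)$. Since $|x-[x]_\lambda|\le x^2/\lambda$, these two imply (4.1). So for monotone outcomes their second condition, on fourth cross-moments, can be deleted, and the other two can be weakened.

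One can also use direct knowledge of which shocks enter which outcomes.

**Proposition 1.** *A sequence of monotone arrays with values in $[0,1]$ satisfies the CLT if each shock enters at most $k=o(\sigma)$ outcomes.*

Here an outcome may depend on any number of shocks, and all outcomes may be correlated.

### 4.2. Arbitrary Outcomes

Now drop monotonicity. Let the shocks $\omega_1,\dots,\omega_m$ be Bernoulli with means $p_i\in(0,1)$ and variances $v_i=p_i(1-p_i)$. For a function $F$ of the shocks, $\Delta_iF$ is its value with $\omega_i=1$ minus its value with $\omega_i=0$. Shock $i$ is *pivotal* for $\alpha$ if $\Delta_iX_\alpha\ne0$. Define
$$b_i=\sum_\alpha|\Delta_iX_\alpha|,\qquad a_\alpha=\sum_j|\omega_j-p_j|\,1\{\Delta_jX_\alpha\neq0\},\qquad \tau^2=\sum_iv_i\,\mathrm Eb_i^2 .$$
Thus $b_i$ is the size of the cascade set off by shock $i$. Given the realized shocks, $a_\alpha$ is the expected number of shocks that would change $X_\alpha$ if each were redrawn on its own. Let $a_{i\alpha}$ be the larger of the two values of $a_\alpha$ at $\omega_i=0$ and $\omega_i=1$.

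**Theorem 3.** *Let the outcomes be arbitrary functions of independent binary shocks. Suppose that there are positive numbers $\bar a=\bar a_n$ and $\bar b=\bar b_n$ such that $\bar a\,\bar b\,\tau=o(\sigma^2)$ and*
$$\sum_iv_i\,\mathrm E\Big[\Big(\sum_\alpha|\Delta_iX_\alpha|\,1\{a_{i\alpha}>\bar a\ \text{ or }\ b_i>\bar b\}\Big)^2\Big]=o(\sigma^2). \tag{4.2}$$
*Then the CLT holds. If the array is monotone, the first condition can be weakened to $\bar a\,\bar b=o(\sigma)$.*

When the array is monotone or $\tau=O(\sigma)$, the requirement is that a typical cascade size times a typical number of pivotal shocks be small relative to $\sigma$. Nothing is assumed about where the pivotal shocks are, or about how far one must look to determine an outcome.

Neither restriction can be dropped. Copies of a single coin have one pivotal shock each. In the other direction, let $J$ be the number of heads among $m$ fair coins, and take the outcomes $1\{J\ge j\}$ for $j>m/2$. Every cascade has size at most one, but the limit is the standardized positive part of a normal variable.

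## 5. Applications

### 5.1. Example 1: Inference with Strategic Complements

Consider an extremal equilibrium of a game with strategic complements and actions in $[0,1]$. Theorem 1 applies to the average action on any network. When the affinity sets are small, the usual variance estimator is also justified by covariances alone.

**Corollary 2.** *Consider monotone arrays with values in $[0,1]$. Suppose that symmetric affinity sets of size at most $k=o(\sigma)$ capture the covariance. Let $\hat\sigma^2=\sum_\alpha Z_\alpha Z_{\mathcal A(\alpha)}$. Then $\hat\sigma^2/\sigma^2\to1$ in probability and $(S-\mathrm ES)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$. If the outcomes have a common mean, it can be replaced in $\hat\sigma^2$ by the sample mean.*

### 5.2. Example 2: Subgraph Generated Models

Let every potential subgraph have its own probability, with no restriction on density. By Proposition 1, the number of links is asymptotically normal if the largest potential subgraph has $o(\sigma)$ links. A sum over nodes of nondecreasing $[0,1]$-valued functions of each node's own links is asymptotically normal if the largest potential subgraph has $o(\sigma)$ nodes.

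Theorem 3 covers statistics that are less local.

**Proposition 2.** *Consider a SUGM whose potential subgraphs are connected and have at most $r$ nodes. Suppose that each node belongs to at most $D$ formed subgraphs in expectation. The number of nodes in components of size at least $k$ satisfies the CLT if $rk^2(1+D)=o(\sigma)$.*

It does not matter whether the model is subcritical, critical or supercritical.

Next take a fixed number of subgraph types $G_\ell$, with formation probabilities $\beta_\ell$. Call the model *symmetric* if each $G_\ell$ is an orbit of one group of permutations of the nodes. Examples are all relabelings, or all relabelings that preserve observed characteristics.

**Proposition 3.** *Consider a symmetric SUGM in which subgraphs have at most $r$ links and each link is absent with probability at least $c$, for fixed $r$ and $c>0$. Let $S_\ell$ be the number of members of $G_\ell$ contained in $g$, however they were generated. If $\beta_\ell|G_\ell|\to\infty$, then $S_\ell$ satisfies the CLT. If this holds for every $\ell$, then every weak limit of the vector of standardized counts is Gaussian.*

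For independent links, normality of subgraph counts goes back to Ruciński (1988) and Barbour, Karoński and Ruciński (1989). With non-negligible incidental generation, Chandrasekhar and Jackson (2025) prove it for links and triangles with average degree of order below $n^{1/3}$. Proposition 3 allows any list of subgraphs and constant link density. It concerns the counts; recovering the parameters from them is a separate question.

### 5.3. Example 3: Formation with Externalities

Let $\omega_i$ indicate that some group of nodes has an opportunity to form a subgraph, with a particular draw of payoffs. Let the network be any function of these opportunities, such as a selected pairwise stable network. Externalities may have either sign.

Take the outcomes to be the link indicators. Then $b_i$ is the number of links that change when opportunity $i$ is added or removed. Let $a_i^*$ be the largest $a_{i\alpha}$ among those links, or zero if there are none.

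**Corollary 3.** *Suppose that $\sigma^2\geq cn$ and $\sum_iv_i\,\mathrm E[b_i^2(b_i+a_i^*)^\gamma]=O(n)$ for some $c,\gamma>0$. Then the number of links satisfies the CLT.*

Preferences and equilibrium selection enter only through the variance and the effects of single opportunities.

## 6. Concluding Remarks

For bounded outcomes that increase with independent shocks, the covariance matrix guarantees normality exactly when it leaves no room for wide common shocks. When it does leave room, normality can still be established from truncated covariances or from the effects of one shock at a time.

The necessity in Theorem 1 concerns the class of arrays with comparable covariances, and Section 4 shows that an individual member of the class can be normal when (i) fails. We have not derived rates of convergence. Our proof also uses the representation by independent shocks, so the corresponding characterization for all associated arrays remains open.

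## References

Baldi, P., and Y. Rinott (1989): "On normal approximations of distributions in terms of dependency graphs," *Annals of Probability*, 17, 1646–1650.

Barbour, A. D., M. Karoński, and A. Ruciński (1989): "A central limit theorem for decomposable random variables with applications to random graphs," *Journal of Combinatorial Theory B*, 47, 125–145.

Billingsley, P. (1995): *Probability and Measure*, 3rd ed., Wiley.

Bolthausen, E. (1982): "On the central limit theorem for stationary mixing random fields," *Annals of Probability*, 10, 1047–1050.

Bulinski, A. (2011): "On the Newman conjecture," arXiv:1104.4180.

Chandrasekhar, A. G., and M. O. Jackson (2025): "A network formation model based on subgraphs," *Review of Economic Studies*; arXiv:1611.07658.

Chandrasekhar, A. G., M. O. Jackson, T. H. McCormick, and V. Thiyageswaran (2023): "General covariance-based conditions for central limit theorems with dependent triangular arrays," arXiv:2308.12506.

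Chatterjee, S. (2008): "A new method of normal approximation," *Annals of Probability*, 36, 1584–1610.

Cox, J. T., and G. Grimmett (1984): "Central limit theorems for associated random variables and the percolation model," *Annals of Probability*, 12, 514–528.

Cramér, H. (1936): "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, 41, 405–414.

Goldstein, L., and N. Wiroonsri (2018): "Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process," *Annales de l'IHP Probabilités et Statistiques*, 54, 385–421.

Harris, T. E. (1960): "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Janson, S. (1988): "Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs," *Annals of Probability*, 16, 305–312.

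Kojevnikov, D., V. Marmer, and K. Song (2021): "Limit theorems for network dependent random variables," *Journal of Econometrics*, 222, 882–908.

Last, G., G. Peccati, and M. Schulte (2016): "Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization," *Probability Theory and Related Fields*, 165, 667–723.

Leung, M. P., and H. R. Moon (2019): "Normal approximation in large network models," arXiv:1904.11060.

McShane, E. J. (1934): "Extension of range of functions," *Bulletin of the AMS*, 40, 837–842.

Milgrom, P., and J. Roberts (1990): "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, 58, 1255–1277.

Newman, C. M. (1980): "Normal fluctuations and the FKG inequalities," *Communications in Mathematical Physics*, 74, 119–128.

Penrose, M. D., and J. E. Yukich (2001): "Central limit theorems for some graphs in computational geometry," *Annals of Applied Probability*, 11, 1005–1041.

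Ruciński, A. (1988): "When are small subgraphs of a random graph normally distributed?" *Probability Theory and Related Fields*, 78, 1–10.

Snell, J. L. (1952): "Applications of martingale system theorems," *Transactions of the AMS*, 73, 293–312.

## Appendix A. Concentration of the Conditional Variance

### A.1. Notation

Until Section A.4, the shocks are binary, as in Section 4.2. Let $\xi_i=\omega_i-p_i$, and let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$. A quantity indexed by $i$ is *predictable* if it is $\mathcal F_{i-1}$-measurable. If $y$ does not depend on $\omega_i$, then for any function $F$ of the shocks,
$$\mathrm E[\xi_i\,yF]=v_i\,\mathrm E[y\,\Delta_iF]. \tag{A.1}$$

Put $u_{i\alpha}=\mathrm E[\Delta_iX_\alpha\mid\mathcal F_{i-1}]$ and $s_i=\sum_\alpha u_{i\alpha}$. Then $Z_\alpha=\sum_i\xi_iu_{i\alpha}$ is a sum of martingale differences, and so
$$C_{\alpha\eta}=\sum_iv_i\,\mathrm E[u_{i\alpha}u_{i\eta}],\qquad \sigma^2=\sum_iv_i\,\mathrm Es_i^2. \tag{A.2}$$
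By the martingale CLT (Billingsley, 1995, Theorem 35.12), the array satisfies the CLT provided that
$$\frac1{\sigma^2}\sum_iv_is_i^2\to1\ \text{ in probability},\qquad \frac1{\sigma^2}\sum_iv_i\,\mathrm E\big[s_i^21\{|s_i|>\varepsilon\sigma\}\big]\to0\ \text{ for all }\varepsilon>0. \tag{A.3}$$

For two histories $x,x'\in\{0,1\}^t$, continue both with the same future shocks $\omega_{>t}$ and define the pseudometric
$$d_t(x,x')=\sum_\alpha\mathrm E\,|X_\alpha(x,\omega_{>t})-X_\alpha(x',\omega_{>t})| .$$
Finally, let $\tau_0^2=\sum_iv_i\,\mathrm E\big[(\mathrm E[b_i\mid\mathcal F_{i-1}])^2\big]$. We have $\sigma\le\tau_0\le\tau$, and $\tau_0=\sigma$ for a monotone array.

### A.2. The Main Lemma

**Lemma A.1.** *Let $Q_i\ge0$ be predictable, let $Q=\sum_iQ_i$, and suppose that $\mathrm EQ\le\sigma^2$. Let $e\geq 0$ be a function of the shocks. Put $V_t=\mathrm E[\sum_{i>t}Q_i\mid\mathcal F_t]$ and $R_t=\mathrm E[e\mid\mathcal F_t]$. Suppose that for some $\Lambda\geq0$ and all $t,x,x'$,*
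$$V_t(x)-V_t(x')\le\Lambda\,d_t(x,x')+R_t(x)+R_t(x'). \tag{A.4}$$
*If $\mathrm Ee=o(\sigma^2)$ and $\Lambda\tau_0=o(\sigma^2)$, then $Q-\mathrm EQ=o_p(\sigma^2)$.*

**Proof.** Rescale so that $\sigma=1$. Let $\delta=\mathrm Ee$. Adding $1/n$ to $e$ if necessary, we may assume that $0<\delta<1$.

*Step 1: a Lipschitz supermartingale close to $V$.* Define
$$\tilde U_t(x)=\max_{x'}\{V_t(x')-R_t(x')-\Lambda d_t(x',x)\}.$$
This function is $\Lambda$-Lipschitz for $d_t$. Taking $x'=x$ gives $\tilde U_t\ge V_t-R_t$, and (A.4) gives $\tilde U_t\le V_t+R_t$.

Let $U_m=\tilde U_m$ and $U_t=\max\{\tilde U_t,\mathrm E[U_{t+1}\mid\mathcal F_t]\}$. Then $U$ is a supermartingale. Since
$$d_t(x,x')=\mathrm E\,d_{t+1}\big((x,\omega_{t+1}),(x',\omega_{t+1})\big),$$
backward induction shows that $U_t$ is $\Lambda$-Lipschitz for $d_t$. Since $V+R$ is a supermartingale, backward induction also gives $U_t\le V_t+R_t$. Hence
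$$|U_t-V_t|\le R_t\quad\text{for all }t.$$

*Step 2: the compensator of $U$ concentrates.* Write $U_t=U_0+M_t-A_t$, where $M$ is a martingale, $A$ is predictable and nondecreasing, and $M_0=A_0=0$. We have $M_t-M_{t-1}=\xi_t\Delta_tU_t$. The Lipschitz property gives
$$|\Delta_tU_t|\le\Lambda\, d_t\big((\omega_{<t},1),(\omega_{<t},0)\big)=\Lambda\,\mathrm E[b_t\mid\mathcal F_{t-1}].$$
So $\mathrm EM_m^2\le\Lambda^2\tau_0^2$. Because $V_0=\mathrm EQ$ and $V_m=0$, we have $|U_0-\mathrm EQ|\le\delta$ and $\mathrm E|U_m|\le\delta$. Therefore
$$\mathrm E|A_m-\mathrm EQ|\le\Lambda\tau_0+2\delta\to0,\qquad \mathrm EA_m\le1+2\delta .$$

*Step 3: the compensator is close to $Q$.* Let $Y=V-U$, and let
$$D_i=\mathrm E[Y_i-Y_{i-1}\mid\mathcal F_{i-1}]=A_i-A_{i-1}-Q_i .$$
Then $\sum_iD_i=A_m-Q$ and $\sum_i\mathrm E|D_i|\le2+2\delta$.

Put $h=\sqrt\delta$. Let $T$ be the first $t$ with $R_t>h$, with $T=\infty$ if there is none. Then $T\ge1$, and $\mathrm P(T\le m)\le h$ by the maximal inequality. The process $Y_t^*=Y_t1\{t<T\}$ is bounded by $h$. The conditional means of its increments are
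$$D_i^*=1\{T\ge i\}D_i-\mathrm E[Y_i1\{T=i\}\mid\mathcal F_{i-1}].$$
By optional stopping,
$$\sum_i\mathrm E[|Y_i|1\{T=i\}]\le\mathrm E[R_T1\{T\le m\}]\le\delta. \tag{A.5}$$
So $\sum_i\mathrm E|D_i^*|\le5$. Expanding the square gives
$$\sum_i\mathrm E(Y_i^*-Y_{i-1}^*)^2=\mathrm E(Y_m^*)^2-(Y_0^*)^2-2\sum_i\mathrm E[Y_{i-1}^*D_i^*]\le h^2+10h .$$
Thus the martingale part of $Y^*$ at time $m$ tends to zero in $L^2$. Since $|Y^*|\le h$, so does $\sum_iD_i^*$. On the event $\{T=\infty\}$, the sums $\sum_iD_i$ and $\sum_iD_i^*$ differ by a term whose $L^1$ norm is at most $\delta$, by (A.5). Hence $A_m-Q\to0$ in probability, and Step 2 completes the proof. ∎

### A.3. Monotone Arrays

For a monotone array, $u_{i\alpha}\ge0$.

**Lemma A.2.** *Let the array be monotone. Suppose that there are predictable $y_{i\alpha}\le s_i$ and a number $\lambda=o(\sigma)$ such that $|\sum_{i\le t}\xi_iy_{i\alpha}|\le\lambda$ for all $t$, $\alpha$ and $\omega$, and*
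$$\sum_{i,\alpha}v_i\,\mathrm E[u_{i\alpha}(s_i-y_{i\alpha})]=o(\sigma^2). \tag{A.6}$$
*Then the CLT holds.*

**Proof.** Take $Q_i=v_is_i^2$ and $e=2\sum_{i,\alpha}v_iu_{i\alpha}(s_i-y_{i\alpha})$. Every term of $e$ is nonnegative.

Fix $t,x,x'$. Unprimed quantities are evaluated at $(x,\omega_{>t})$, primed quantities at $(x',\omega_{>t})$, and expectations are over $\omega_{>t}$. Let $L_\alpha=\sum_{i>t}\xi_iy_{i\alpha}$, so that $|L_\alpha|\le2\lambda$. By (A.1),
$$\sum_\alpha\mathrm E[X_\alpha L_\alpha]=\sum_{i>t}\sum_\alpha v_i\,\mathrm E[u_{i\alpha}y_{i\alpha}]\ge V_t(x)-\tfrac12R_t(x).$$
Since $u'_{i\alpha}\ge0$ and $y_{i\alpha}\le s_i$,
$$\sum_\alpha\mathrm E[X'_\alpha L_\alpha]=\sum_{i>t}\sum_\alpha v_i\,\mathrm E[u'_{i\alpha}y_{i\alpha}]\le\sum_{i>t}v_i\,\mathrm E[s_i's_i]\le\tfrac12\big(V_t(x)+V_t(x')\big).$$
The two left-hand sides differ by at most $2\lambda d_t(x,x')$. Subtracting gives
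$$V_t(x)-V_t(x')\le4\lambda\, d_t(x,x')+R_t(x).$$
Since $\tau_0=\sigma$, Lemma A.1 yields the first part of (A.3).

For the second part, note that $|\xi_iy_{i\alpha}|\le2\lambda$ at both values of $\omega_i$. At one of them $|\xi_i|\ge\frac12$, so $y_{i\alpha}\le4\lambda$. Hence
$$e\ge2\sum_iv_is_i(s_i-4\lambda)_+\ge\sum_iv_is_i^21\{s_i>8\lambda\},$$
and $\mathrm Ee=o(\sigma^2)$. ∎

**Lemma A.3.** *Let the array be monotone with values in $[0,1]$. Define the vector $w_i^\varepsilon$ by $w^\varepsilon_{i\alpha}=u_{i\alpha}1\{\varepsilon\sigma u_{i\alpha}<s_i\}$. If*
$$\sum_iv_i\,\mathrm E\big[s_i|w_i^\varepsilon|\big]=o(\sigma^2)\quad\text{for every }\varepsilon>0, \tag{A.7}$$
*then the CLT holds.*

**Proof.** Choose $\varepsilon=\varepsilon_n\to0$ slowly enough that (A.7) still holds. Let $k=\varepsilon\sigma$ and $\lambda_0=\sqrt\varepsilon\,\sigma$. Put $y^0_{i\alpha}=\min\{s_i,ku_{i\alpha}\}$. Let $T_\alpha$ be the first $t$ at which $|\sum_{i\le t}\xi_iy^0_{i\alpha}|>\lambda_0$, and set $y_{i\alpha}=y^0_{i\alpha}1\{i\le T_\alpha\}$.

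These variables are predictable and at most $s_i$. Since $u_{i\alpha}\le1$, the partial sums in Lemma A.2 are bounded by $\lambda_0+k=o(\sigma)$. Also,
$$u_{i\alpha}(s_i-y_{i\alpha})\le s_iw^\varepsilon_{i\alpha}+ku_{i\alpha}^21\{i>T_\alpha\}.$$
The first term contributes $o(\sigma^2)$ to (A.6), by (A.7).

For the second term, the conditional variance of $X_\alpha$ at time $T_\alpha$ is at most $\frac14$. So
$$\sum_iv_i\,\mathrm E[u_{i\alpha}^21\{i>T_\alpha\}]\le\tfrac14\mathrm P(T_\alpha\le m).$$
The maximal inequality and $(y^0_{i\alpha})^2\le ku_{i\alpha}s_i$ give
$$\mathrm P(T_\alpha\le m)\le\frac{k}{\lambda_0^2}\sum_iv_i\,\mathrm E[u_{i\alpha}s_i]=\frac k{\lambda_0^2}\,\mathrm{cov}(X_\alpha,S).$$
Summing over $\alpha$, the second term contributes at most $k^2\sigma^2/(4\lambda_0^2)=\varepsilon\sigma^2/4$. So Lemma A.2 applies. ∎

### A.4. Reduction to Binary Shocks

A real-valued shock is a nondecreasing function of a uniform variable, and hence of that variable's binary digits. List the digits of all the shocks in one sequence. *Discretizing* a function of the shocks means replacing it by its conditional expectation given the first $m$ digits.

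Discretization preserves bounds and monotonicity, and it does not make an outcome depend on a shock that it did not depend on before. By (A.2) and martingale convergence, the covariance of two discretized nondecreasing functions increases with $m$ to their original covariance. For each $n$, we take $m$ so large that the discretized sum is within $\sigma/n$ of $S$ in $L^2$. It then suffices to prove the CLT for the discretized array, whose standard deviation is $(1+o(1))\sigma$.

## Appendix B. Proofs

**Proof of Theorem 1.** *(i) implies (ii).* If $\tilde C\le KC$ and $\tilde C$ has entry sum $\tilde\sigma^2$, then $\tilde\sigma^2\rho(\tilde C,k)\le K\sigma^2\rho(C,k)$. So (i) passes to any sequence of matrices that are at most a constant times $C$ and have entry sums of order $\sigma^2$. After rescaling and discretizing, it is therefore enough to prove the CLT for a monotone array that has binary shocks, takes values in $[0,1]$ and satisfies (i).

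We verify (A.7). Fix $\varepsilon,\gamma>0$. Let $E_i$ be the event that $|w_i^\varepsilon|>\gamma s_i$. Every entry of $w_i^\varepsilon$ is at most $s_i/(\varepsilon\sigma)$. So on $E_i$, the vector $w_i^\varepsilon$ is a factor of width at least $\gamma\varepsilon\sigma$. By (A.2),
$$\sum_iv_i\,\mathrm E\big[1_{E_i}\,w_i^\varepsilon(w_i^\varepsilon)'\big]\le C .$$
The left-hand side is a finite sum of outer products of such factors, because width is unchanged by scaling. Hence
$$\sum_iv_i\,\mathrm E\big[1_{E_i}|w_i^\varepsilon|^2\big]\le\sigma^2\rho(C,\gamma\varepsilon\sigma).$$
Splitting according to $E_i$,
$$\frac1{\sigma^2}\sum_iv_i\,\mathrm E\big[s_i|w_i^\varepsilon|\big]\le\gamma+\frac{\rho(C,\gamma\varepsilon\sigma)}\gamma .$$
Let $n\to\infty$ and then $\gamma\to0$. Lemma A.3 gives the CLT.

*If (i) fails.* There are $\varepsilon,\gamma>0$ and a subsequence along which we have factors $f_j$ of width at least $\varepsilon\sigma$ with
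$$\sum_jf_jf_j'\le C,\qquad \Sigma:=\sum_j|f_j|^2\ge\gamma\sigma^2.$$
Fix $\mu>0$ with $\mu e^\mu\varepsilon^2/\gamma\le\theta$. Let $z_j=\varepsilon\sigma f_j/|f_j|$, which lies in $[0,1]^N$ by the bound on the width. Let $P_j$ be Poisson variables with means $\mu_j=\mu|f_j|^2/\Sigma$, independent of each other and of the given array $X$. With $0^0=1$, define
$$Y_\alpha=1-\prod_j(1-z_{j\alpha})^{P_j}.$$
This is a monotone array with values in $[0,1]$. The Poisson generating function gives
$$\mathrm{cov}(Y_\alpha,Y_\eta)=\mathrm E[1-Y_\alpha]\,\mathrm E[1-Y_\eta]\Big(\exp\Big(\sum_j\mu_jz_{j\alpha}z_{j\eta}\Big)-1\Big)\le e^\mu\sum_j\mu_jz_{j\alpha}z_{j\eta}\le\theta\,C_{\alpha\eta}.$$
So $X+Y$ has values in $[0,2]$ and covariance matrix between $C$ and $(1+\theta)C$. Off the subsequence, set $Y=0$.

Let $H=\sum_\alpha Y_\alpha/\sigma$ and $P=\sum_jP_j$, which is Poisson with mean $\mu$. Then $0\le H\le\varepsilon P$, with $H=0$ if $P=0$ and $H=\varepsilon$ if $P=1$. The standardized sum of $X+Y$ is
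$$\frac{(S-\mathrm ES)/\sigma+H-\mathrm EH}{\sqrt{1+\mathrm{var}(H)}}.$$
Pass to a further subsequence along which $\mathrm EH$ and $\mathrm{var}(H)$ converge, and $(S-\mathrm ES)/\sigma$ and $H$ converge in distribution. The limit of $H$ is nonnegative and has atoms at $0$ and $\varepsilon$.

Cramér's (1936) theorem states that if a sum of two independent variables is normal, then each of them is normal or constant. So the standardized sum of $X+Y$ does not have a normal limit. This proves the last statement of the theorem, and shows that (ii) implies (i). ∎

**Proof of Corollary 1.** (a) If $ff'\le C$, then the outcomes in the support of $f$ are pairwise positively correlated. The width of $f$ is at most the size of its support. So $\rho(C,\varepsilon\sigma)=0$ for large $n$.

(b) Let $k=\varepsilon\sigma$, and let $f$ have width at least $k$. Form a random set $B$ by including each $\alpha$ independently with probability $kf_\alpha/|f|\le1$. Then $\mathrm E|B|^2\ge k^2$. For large $n$, the hypothesis applied with $\varepsilon/2$ shows that every set $B$ contains at least $c(|B|^2-k^2/4)$ pairs with $\eta\notin\mathcal A(\alpha)$. Taking expectations,
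$$\sum_\alpha\sum_{\eta\notin\mathcal A(\alpha)}f_\alpha f_\eta\ge\frac{3c}4|f|^2 .$$
Summing over an admissible family of factors gives
$$\sigma^2\rho(C,k)\le\frac4{3c}\sum_\alpha\sum_{\eta\notin\mathcal A(\alpha)}C_{\alpha\eta}=o(\sigma^2).$$
In both cases Theorem 1 applies. ∎

**Proof of Theorem 2.** Choose $\varepsilon_n\to0$ slowly enough that (4.1) holds along it. Let $L_\alpha=[Z_{\mathcal A(\alpha)}]_{\varepsilon_n\sigma}$. Since $x-[x]_\lambda$ is nondecreasing in $x$, the variable $S-L_\alpha$ is nondecreasing in the shocks. We also have $|L_\alpha|\le\varepsilon_n\sigma$ and $\sum_\alpha\mathrm{cov}(X_\alpha,S-L_\alpha)=o(\sigma^2)$. All three properties survive when $X_\alpha$ and $L_\alpha$ are discretized.

Now take $y_{i\alpha}=\mathrm E[\Delta_iL_\alpha\mid\mathcal F_{i-1}]$, which is at most $s_i$. The partial sums in Lemma A.2 equal $\mathrm E[L_\alpha\mid\mathcal F_t]-\mathrm EL_\alpha$, and so are bounded by $2\varepsilon_n\sigma$. The left-hand side of (A.6) equals $\sum_\alpha\mathrm{cov}(X_\alpha,S-L_\alpha)$. So Lemma A.2 applies. ∎

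**Proof of Proposition 1.** After discretizing, each vector $(u_{i\alpha})_\alpha$ has at most $k$ nonzero entries. So $|w_i^\varepsilon|\le ks_i/(\varepsilon\sigma)$, and (A.7) holds. ∎

**Proof of Theorem 3.** Rescale so that $\sigma=1$. Under either version of the first condition, $\bar a\,\bar b\,\tau_0\to0$.

If $i$ is pivotal for $\alpha$, then $a_{i\alpha}\ge\frac12$. So $\bar a\ge\frac12$ for large $n$, since otherwise the left-hand side of (4.2) would equal $\tau^2\ge1$. It follows that $\bar b\to0$. By Jensen's inequality and (4.2),
$$\sum_iv_i\,\mathrm E(|s_i|-\bar b)_+^2\le\sum_iv_i\,\mathrm E[b_i^21\{b_i>\bar b\}]\to0. \tag{B.1}$$
This gives the second part of (A.3).

Let $\psi(s)=s^2-(|s|-\bar b)_+^2$ and $Q_i=v_i\psi(s_i)$. By (B.1), $\mathrm E|Q-\sum_iv_is_i^2|\to0$. It remains to show that $Q-\mathrm EQ\to0$ in probability. Define
$$B_i=\sum_\alpha|\Delta_iX_\alpha|1\{a_{i\alpha}>\bar a\},\qquad e=\sum_iv_i\big(\gamma s_i^2+B_i^2/\gamma\big).$$
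By (4.2), $\mathrm Ee\to0$ if $\gamma=\gamma_n\to0$ slowly enough.

We verify (A.4). Fix $t,x,x'$, and use primes as in the proof of Lemma A.2. Since $\psi'(s)=2[s]_{\bar b}$, we can write $\psi(s_i)-\psi(s_i')=r_i(s_i-s_i')$, with $r_i$ predictable and $|r_i|\le\min\{2\bar b,\,|s_i|+|s_i'|\}$. Then
$$V_t(x)-V_t(x')=\sum_\alpha\sum_{i>t}v_i\,\mathrm E\big[r_i\,\Delta_i(X_\alpha-X_\alpha')\big]. \tag{B.2}$$

Let $\chi_{i\alpha}$ indicate that, at one or both of $(x,\omega_{>t})$ and $(x',\omega_{>t})$, shock $i$ is pivotal for $\alpha$ and $a_{i\alpha}\le\bar a$. This indicator does not depend on $\omega_i$. If any $i$ qualifies at a given configuration, then $a_\alpha\le\bar a$ there. So the shocks that qualify at that configuration have total weight $\sum|\xi_i|\le\bar a$. Hence $\sum_{i>t}|\xi_i|\chi_{i\alpha}\le2\bar a$.

By (A.1), the part of (B.2) with $\chi_{i\alpha}=1$ is
$$\sum_\alpha\mathrm E\Big[(X_\alpha-X'_\alpha)\sum_{i>t}\xi_ir_i\chi_{i\alpha}\Big]\le4\bar a\,\bar b\;d_t(x,x').$$
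The part with $\chi_{i\alpha}=0$ is at most
$$\sum_{i>t}v_i\,\mathrm E\big[(|s_i|+|s_i'|)(B_i+B_i')\big]\le\sum_{i>t}v_i\,\mathrm E\Big[\gamma(s_i^2+s_i'^2)+\frac{B_i^2+B_i'^2}\gamma\Big]\le R_t(x)+R_t(x').$$
So (A.4) holds with $\Lambda=4\bar a\,\bar b$, and Lemma A.1 completes the proof. ∎

**Proof of Corollary 2.** The CLT follows from Corollary 1(b), and $\mathrm E\hat\sigma^2=(1-o(1))\sigma^2$. As a function of the outcomes, $\hat\sigma^2$ has partial derivatives $2Z_{\mathcal A(\alpha)}\in[-2k,2k]$. So $2kS+\hat\sigma^2$ and $2kS-\hat\sigma^2$ are both nondecreasing, and their covariance is nonnegative. This says that $\mathrm{var}(\hat\sigma^2)\le4k^2\sigma^2=o(\sigma^4)$.

Let $\bar Z=\sum_\alpha Z_\alpha/N$. Using the sample mean changes $\hat\sigma^2$ by
$$-2\bar Z\sum_\alpha|\mathcal A(\alpha)|Z_\alpha+\bar Z^2\sum_\alpha|\mathcal A(\alpha)|.$$
Since $C\ge0$, this has $L^1$ norm at most $3k\sigma^2/N$, which is $o(\sigma^2)$ because $\sigma\le N$. ∎

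**Proof of Proposition 2.** Let $X_\alpha$ indicate that the component of node $\alpha$ has at least $k$ nodes. If $X_\alpha=1$, this is witnessed by at most $k-1$ formed subgraphs, and every pivotal subgraph is among them. If $X_\alpha=0$, every pivotal subgraph is unformed and meets the component of $\alpha$, so their probabilities sum to at most $kD$. Thus $a_\alpha\le k(1+D)$.

A subgraph changes outcomes only in the components of size below $k$ that it meets, so $b_i\le rk$. Apply the monotone case of Theorem 3, with the left-hand side of (4.2) equal to zero. ∎

**Proof of Proposition 3.** Index the potential subgraphs by $i$ and view them as sets of links. Let $X_\alpha=1\{\alpha\subset g\}$ for $\alpha\in G_\ell$, and let $\nu=\beta_\ell|G_\ell|$. A subgraph *touches* $\alpha$ if it shares a link with $\alpha$. The probability that no subgraph containing any of $j$ given links forms is at least $c^j$. The symbol $K$ denotes constants that depend only on $r$ and $c$.

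If $X_\alpha=1$, each pivotal subgraph is the only formed one covering some link of $\alpha$. If $X_\alpha=0$, all pivotal subgraphs are unformed and contain a given missing link. So $a_\alpha\le r+\log(1/c)$.

Call $(\alpha,I)$ a *pair for $i$* if $i\notin I$ and $I\cup\{i\}$ is a minimal family of potential subgraphs covering $\alpha$. Then $|I|<r$. Let $\Phi_i$ count the pairs for $i$ in which all of $I$ has formed, so that $b_i\le\Phi_i$.

*Step 1: $\sum_iv_i\mathrm E\Phi_i^2\le K\sigma^2$.* The identity (A.2) holds for every ordering of the shocks. Given an ordering, say that a pair *qualifies* if the formed subgraphs that precede $i$ and touch $\alpha$ are exactly those in $I$. Then $i$ is pivotal for $\alpha$ whenever no later subgraph touching $\alpha$ forms. So $s_i$ is at least $c^r$ times the number of qualifying pairs.

Let $J_\alpha$ be the number of formed subgraphs other than $i$ that touch $\alpha$. Under a uniformly random ordering, a pair with $I$ formed qualifies with probability at least $1/(J_\alpha+1)!$. By Jensen's inequality, the average of $\mathrm Es_i^2$ over orderings is at least
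$$c^{2r}\,\mathrm E\Big[\Big(\sum_{(\alpha,I)}\frac{1\{I\text{ formed}\}}{(J_\alpha+1)!}\Big)^2\Big].$$
Expand the square. In the term for $(\alpha,I)$ and $(\alpha',I')$, restrict to the event that no subgraph outside $I\cup I'\cup\{i\}$ touching $\alpha\cup\alpha'$ forms. This event has probability at least $c^{2r}$, and on it $J_\alpha,J_{\alpha'}<2r$. The display is therefore at least $c^{4r}((2r)!)^{-2}\,\mathrm E\Phi_i^2$.

*Step 2: $\mathrm E\Phi_i^3\le K\sigma\nu^{-1/2}\,\mathrm E\Phi_i^2$.* For a nonempty set $B$ of links, let $q(B)$ be the expected number of $\alpha\in G_\ell$ with $\alpha\setminus g=B$. If $q(B)>0$, then $B$ lies in some $H\in G_\ell$. Adding $H$ to $g$ completes all those $\alpha$, so $q(B)\le(1-\beta_\ell)\mathrm E\Delta_HS_\ell$. By (A.2), Jensen's inequality and symmetry,
$$\sigma^2\ge\nu(1-\beta_\ell)(\mathrm E\Delta_HS_\ell)^2.$$
Hence $q(B)\le\sigma\nu^{-1/2}$.

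Let $T$ be a family of at most $2r$ subgraphs other than $i$. Then
$$\mathrm E[\Phi_i\mid T\text{ formed}]=\sum_{(\alpha,I)}\prod_{j\in I\setminus T}p_j .$$
Each product is at most $c^{-r}$ times the unconditional probability that the formed subgraphs touching $\alpha$ are exactly those in $I\setminus T$. On that event, $\alpha\setminus g$ is a nonempty subset of the links of $T\cup\{i\}$. Each $(\alpha,I\setminus T)$ arises from at most $2^{2r}$ pairs. So the conditional expectation is at most $K\max_Bq(B)$. Expanding two of the three factors of $\Phi_i^3$ as sums over pairs gives Step 2.

The two steps give $\sum_iv_i\mathrm Eb_i^3\le K\sigma^3\nu^{-1/2}$. So the monotone case of Theorem 3 applies, with $\bar a=r+\log(1/c)$ and $\bar b=\sigma\nu^{-1/4}$.

For joint normality, take a nonzero nonnegative linear combination of the standardized counts. Its variance is bounded away from zero because the covariances are nonnegative. It has the same bound $\bar a$, and $\sum_iv_i\mathrm Eb_i^3\to0$. So it satisfies the CLT. Any weak limit of the vector thus has normal marginals, and its moment generating function is entire. That function agrees with a Gaussian one on the positive orthant, and hence everywhere. ∎

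**Proof of Corollary 3.** Since $b_i$ is an integer, the hypothesis gives $\tau^2=O(n)$. Take $\bar a=\bar b=n^{1/8}$. Then $\bar a\,\bar b\,\tau=O(n^{3/4})$. The left-hand side of (4.2) is at most
$$n^{-\gamma/8}\sum_iv_i\,\mathrm E[b_i^2(b_i+a_i^*)^\gamma]=o(n).$$
Theorem 3 applies. ∎
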